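# Secret Keys for Privacy Masks in Cloud-Based Control: The Exact Key–Leakage Trade-off and a Key-Rate Theorem for Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant with Gaussian input noise, stabilized by a linear time-invariant (LTI) controller in the cloud. The client adds one privacy mask at the sensor and another at the actuator. We ask how much secret key these two devices must share in order to hide the state from the cloud. For every positive key rate, we determine the least mutual information rate between the state and the cloud's data over all additive masks of bounded power that are generated independently of the plant. The loss vanishes at a finite key rate, given by a sensitivity integral. We then minimize this rate over stabilizing LTI controllers. For a scalar plant with pole $|a|>1$, the infimum is $\frac{\pi}{2}(|a|-1)/\mathrm{AGM}(1,|a|)$, where AGM is the arithmetic–geometric mean. For controllable plants of any dimension, it lies between $1$ and $\pi/2$ times the classical data rate, and both constants are sharp.

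## I. Introduction

A client who outsources a feedback controller reveals information through the measurements it uploads and through the commands it obeys. Pedram, Tanaka and Hale [1] made this precise for a scalar plant. They placed a white Gaussian mask on each link, measured privacy loss by mutual information, and showed that the loss has a positive minimum over the two noise levels.

The masks in [1] are independent, although both belong to the client. If the actuator knew the uplink mask, it could subtract the controller's response to it. The uplink mask could then be made as large as desired, and the loss as small as desired. This, however, requires two separate devices to share a secret real number at every step. We ask how many secret bits are actually needed.

Earlier work does not address this question. Privacy of the uplink is studied through directed information in [2], and optimal colored output masks are derived in [3]. For multivariable loops with masks on both links, [4] designs white Gaussian masks and a measurement transformation by minimizing a convex upper bound on the loss. One-time pads [5] have been applied to cloud-based control in [6], as a cryptographic construction. We know of no earlier characterization of the key rate that the masks require.

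For additive, plant-independent masks and LTI controllers, we reach the following conclusions.

- **(A)** The trade-off between key rate and privacy loss is an explicit reverse water-filling over the eigenvalues of the sensitivity function. Non-Gaussian and non-stationary masks cannot improve on it. Above a finite key rate, the *total* leakage over the horizon can be made exponentially small.
- **(B)** This threshold is an average of the instability that the loop would have if the sign of the feedback were reversed.
- **(C)** Minimizing the threshold over controllers gives a counterpart of the data-rate theorem [7]. For an unstable scalar plant the answer is a complete elliptic integral. For any controllable plant it is at most $\pi/2$ times the data rate.

The achievability proof uses Wyner's common information [8]. The curve in (A) has the same form as the relaxed common information of Gaussian vectors found by Sula and Gastpar [9]. There the joint law is given, and an auxiliary variable explains its dependence. Here the law is free, and the key must *remove* the dependence between two linear mixtures. Our converse therefore needs a different entropy inequality (Lemma 1). Its keyless case belongs to the family studied in [10], and its proof uses the heat-flow method of [11], [12].

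**Notation:** We write $X^t=(X_0,\dots,X_t)$ and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The variable $z$ denotes the unit *delay*, and functions of $z$ inside $\langle\cdot\rangle$ are evaluated at $z=e^{j\omega}$. For a square matrix, $\mathcal H(A)=\sum_i\log^+|\lambda_i(A)|$ is the classical data rate. Logarithms are natural.

## II. Problem Formulation

The plant and the uplink are
$$X_{t+1}=AX_t+B(U_t+M_t+W_t),\qquad Y_t=X_t+N_t,\qquad X_0=0,$$
with $X_t\in\mathbb R^p$ and $U_t\in\mathbb R^m$. The pair $(A,B)$ is controllable, and $B$ has full column rank. The noise $W_t$ is i.i.d. $\mathcal N(0,wI)$ with $w>0$. The plant's transfer function is $P(z)=z(I-zA)^{-1}B$.

The cloud computes $U=K(z)Y$ from zero initial conditions. Here $K=c^{-1}b$, where $b$ and $c$ are real matrix polynomials and $c(0)=I$. The controller is *stabilizing* if
$$\Gamma(z)=\begin{pmatrix}c(z)&b(z)\\ zB&I-zA\end{pmatrix}$$
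is invertible for $|z|\le1$. Note that
$$\det\Gamma=\det(I-zA)\,\det c\,\det(I-KP).\tag{1}$$
The zeros of (1) are the reciprocals of the nonzero closed-loop poles. Every finite-dimensional, internally stabilizing LTI controller has such a description. The loop of [1] is the case $A=a$, $B=1$, $K=k$.

A *masking scheme* specifies, for each horizon $T$, a discrete key $Q$ and masks $M^T,N^T$ such that:

1. $(Q,M^T,N^T)$ is independent of $W$;
2. $M^T$ and $N^T$ are conditionally independent given $Q$;
3. $\mathbb E\|M^T\|^2+\mathbb E\|N^T\|^2=O(T)$.

Thus each device generates its mask offline, from the key and unlimited private randomness. The masks need not be Gaussian or stationary. Condition 3 keeps the quadratic control cost finite, but we impose no particular bound on that cost. The cloud knows the scheme but not the key.

The key rate of a scheme is $\limsup_T H(Q)/(T+1)$. Following [1], its privacy loss is $\limsup_T I(X^T;Y^T)/(T+1)$. Let $\mathcal L(R)$ be the infimum of the privacy loss over schemes with key rate at most $R$.

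## III. Main Results

### A. Trade-off between key rate and privacy loss

The sensitivity function $S=(I-KP)^{-1}=[\Gamma^{-1}]_{11}\,c$ is analytic near the closed unit disk. Let $\sigma_1(\omega),\dots,\sigma_m(\omega)$ be the eigenvalues of $S(e^{j\omega})$. Define
$$g(\sigma)=\operatorname{arcosh}\big(|\sigma|+|1-\sigma|\big),\qquad d_i(\omega)=g(\sigma_i(\omega)),$$
and, for $\theta\ge0$,
$$R_\theta=\Big\langle\sum_i(d_i-\theta)^+\Big\rangle,\qquad L_\theta=\Big\langle\sum_i\log\cosh\min(d_i,\theta)\Big\rangle .$$

**Theorem 1.** *Fix a stabilizing controller $K$, and let $R^*(K)=\langle\sum_i d_i\rangle$.*

*(a) If $0<R<R^*(K)$, then $\mathcal L(R)=L_\theta>0$, where $\theta>0$ is determined by $R_\theta=R$.*

*(b) If $R>R^*(K)$, there is a scheme with key rate at most $R$ for which $I(X^T;Y^T)\to0$ exponentially in $T$.*

A limited key should therefore be spent on the frequencies and modes with the largest $d_i$. The noise level $w$ plays no role.

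### B. Connection to the loop with reversed feedback

Let $\mathcal H_K(\gamma)$ be the sum of $\log^+|\cdot|$ over the closed-loop poles obtained when $b$ is replaced by $\gamma b$.

**Proposition 1.** *For every stabilizing controller,*
$$R^*(K)=\frac2\pi\int_0^{\pi/2}\mathcal H_K(-\tan^2\phi)\,d\phi\ \ge\ \mathcal H(A).$$

For the scalar loop of [1] with $a\ge1$ and a stabilizing gain $k$, the reversed loop has its pole at $a+|k|\tan^2\phi$. Hence
$$R^*(k)=2\log\big(\sqrt a+\sqrt{|k|}\big).\tag{2}$$
In the numerical example of [1], where $a=1$ and $k=-1$, the best independent white masks leak about $0.83$ nats per step. By (2), the threshold for vanishing leakage is exactly two secret bits per step.

### C. Joint design of the controller and the masks

Let $R_{\min}$ be the infimum of $R^*(K)$ over stabilizing LTI controllers. Above $R_{\min}$, some such controller admits vanishing total leakage. Below it, every such controller leaks at a positive rate under every masking scheme. For $a\ge1$, define
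$$\kappa(a)=\frac\pi2\,\frac{a-1}{\mathrm{AGM}(1,a)}=2x\,\mathcal K(x),\qquad x=\frac{a-1}{a+1},$$
where $\mathcal K(x)=\int_0^1[(1-u^2)(1-x^2u^2)]^{-1/2}du$. The two expressions agree by Gauss's formula $\mathcal K(x)=\pi/(2\,\mathrm{AGM}(1+x,1-x))$.

**Theorem 2.** *For a scalar plant with $|a|>1$, we have $R_{\min}=\kappa(|a|)$.*

For $a=2$ the data rate is one bit, and $R_{\min}$ is about $1.556$ bits. By (2), static gains need at least $2.543$ bits. As $a\searrow1$, static gains need about $2\sqrt{a-1}$ nats, whereas dynamic controllers need only about $\frac\pi2(a-1)$.

### D. Multi-dimensional plants

**Theorem 3.** *For every plant as in Section II,*
$$\mathcal H(A)\le R_{\min}\le\frac\pi2\,\mathcal H(A),$$
*and neither constant can be improved. If $m=1$, then also*
$$R_{\min}\le\kappa\big(e^{\mathcal H(A)}\big)\le\mathcal H(A)+\log4 .$$

Among single-input plants with a given positive data rate, the scalar plant is thus the most expensive to hide. Even then, the key rate exceeds the data rate by at most two bits per step.

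## IV. Proofs

### A. Preliminaries

*Removing the feedback.* Put $D=M+W$, $Z=(D,N)$ and $(\tilde X,\tilde Y)=\Gamma(z)Z$. From $X=P(U+D)$ and $U=KY$ we obtain
$$\tilde X=c(I-KP)(U+D),\qquad \tilde Y=(I-zA)(I-PK)Y.$$
Both filters are causal with constant term $I$. Since $B$ has full column rank, $X^T$ and $(U+D)^{T-1}$ determine each other. Therefore
$$I(\tilde X^{T-1};\tilde Y^{T-1})\le I(X^T;Y^T)\le I(\tilde X^T;\tilde Y^T).\tag{3}$$

On sequences of length $n$, let $\Gamma_n$ and $\Gamma_n^\circ$ be the matrices obtained by replacing $z$ with the truncated shift and the cyclic shift, respectively. We use three facts.

- Both matrices and their inverses have norms bounded uniformly in $n$, because $\Gamma^{\pm1}$ is analytic near the closed disk.
- They differ only in the rows for times $t<\deg\Gamma$.
- We have $\det\Gamma_n=1$ and $|\det\Gamma_n^\circ|=\prod_i|1-p_i^n|\to1$, where the $p_i$ are the closed-loop poles.

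*Gaussian pairs.* Let $\Sigma\succ0$ be a Hermitian matrix partitioned into two blocks. Its canonical correlations $\rho_i$ are the singular values of $\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$. Set
$$\mathsf I(\Sigma)=-\tfrac12\sum_i\log(1-\rho_i^2),\qquad \mathsf C(\Sigma)=\sum_i\operatorname{artanh}\rho_i .$$
Both functions are continuous and invariant under block-diagonal congruence. For a real Gaussian pair $\Xi$ with covariance $\Sigma$, they are the mutual information and Wyner's common information [9].

We need only the following standard construction. Write the $i$th canonical pair as $\sqrt{\rho_i}\,(\zeta_i,\zeta_i)+\sqrt{1-\rho_i}\,(\zeta_i',\zeta_i'')$, with independent standard normals. This gives $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ and $\Xi_1$ are independent Gaussians, the two blocks of $\Xi_0$ are independent, and
$$I(\Xi;\Xi_1)=\mathsf C(\Sigma),\qquad \operatorname{Cov}\Xi_0\succeq(1-\max_i\rho_i)\operatorname{diag}(\Sigma_{11},\Sigma_{22}).\tag{4}$$

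*Triangular form.* Let $K\in\mathbb C^{m\times p}$ and $P\in\mathbb C^{p\times m}$. Suppose that $uKP=s^2u$ for a nonzero row vector $u$, with $s\ne0$ and $\operatorname{Re}s\ge0$. Then $v=uK/s$ satisfies $uK=sv$ and $vP=su$. Taking $u$ and $v$ as the first coordinates of the two spaces gives
$$K=\begin{pmatrix}s&0\\ *&K_2\end{pmatrix},\qquad P=\begin{pmatrix}s&0\\ *&P_2\end{pmatrix}.\tag{5}$$
For $s^2\ne1$, the parallelogram law gives
$$g\Big(\frac1{1-s^2}\Big)=\log\frac{|1+s|}{|1-s|}.\tag{6}$$

### B. An entropy inequality

For $\theta\ge0$, put $\lambda=\tanh\theta$ and
$$\psi_\theta(d)=\log\cosh\min(d,\theta)+\lambda(d-\theta)^+ .$$

**Lemma 1.** *Let $K,P$ be complex matrices such that $(I-KP)^{-1}$ exists, with eigenvalues $\sigma_i$. Let $D,N$ be complex random vectors with finite second moments that are conditionally independent given a random variable $Q$, with $h(D,N|Q)>-\infty$. Then*
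$$I(D+KN;\,PD+N)+\lambda I(D,N;Q)\ge2\sum_i\psi_\theta(g(\sigma_i)).$$

*Proof.* **Scalar case.** Let $K=P=s$ with $\operatorname{Re}s\ge0$, and let $d$ be the number in (6). If $\theta>d$, replacing $\theta$ by $d$ does not increase the left side and leaves the right side unchanged. So assume $\theta\le d$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $F=(F_1,F_2)=(D+sN,\,sD+N)$. For any pair, write $F_\pm=(F_1\pm F_2)/\sqrt2$. Here
$$F_\pm=(1\pm s)(D\pm N)/\sqrt2 .\tag{7}$$
Let $G$ and $G^0$ be centered Gaussian pairs independent of $(D,N,Q)$. Their $\pm$ components are independent and circular, with the following variances per real coordinate:
$$G_\pm:\ 1\pm\lambda,\qquad G_+^0:\ 1+\lambda,\qquad G^0_-:\ (1+\lambda)e^{-2d}.$$
Since $(1+\lambda)e^{-2d}\le1-\lambda$, the pair $G$ is distributed as $G^0$ plus an independent Gaussian. Define
$$f(t)=\sum_{i=1}^2h(F_i+\sqrt t\,G_i)-(1-\lambda)h(F+\sqrt t\,G)-\lambda h(F+\sqrt t\,G^0\,|\,Q).$$

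The value $f(0)$ is the left side of the lemma. Under our hypotheses each entropy is finite and continuous at $t=0$. Dividing every argument by $\sqrt t$ leaves $f$ unchanged, so
$$f(\infty)=I(G_1;G_2)+\lambda\big[h(G)-h(G^0)\big]=2\log\cosh\theta+2\lambda(d-\theta).$$
It remains to show that $f'(t)\le0$ for $t>0$.

Let $(\eta_1,\eta_2)$ be the score of $F+\sqrt t\,G$, and let $J_\pm=\mathbb E|\eta_\pm|^2$. Let $J^0_\pm$ be the same quantities for the conditional score of $F+\sqrt t\,G^0$ given $Q$. Let $J_1,J_2$ be the Fisher informations of the marginals $F_i+\sqrt t\,G_i$. De Bruijn's identity gives
$$2f'=J_1+J_2-(1-\lambda)\big[(1+\lambda)J_++(1-\lambda)J_-\big]-\lambda(1+\lambda)\big[J^0_++e^{-2d}J^0_-\big].$$
We make three observations.

(i) Given the first marginal, the conditional mean of $\eta_1$ is that marginal's score, and the conditional mean of $\eta_2$ is zero. The symmetric statement holds for the second marginal. Hence
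$$J_1+J_2\le\mathbb E|\eta_1+\lambda\eta_2|^2+\mathbb E|\eta_2+\lambda\eta_1|^2=(1+\lambda)^2J_++(1-\lambda)^2J_- .$$

(ii) By (6) and (7), $G^0$ is white noise in the coordinates $(D,N)$. Adding it therefore preserves conditional independence. The conditional scores in $D$ and $N$ are then uncorrelated, so their sum and their difference have equal mean squares. By (7), this says that $J^0_+=e^{-2d}J^0_-$.

(iii) The law of $F+\sqrt t\,G$ is a mixture of translates of the conditional laws of $F+\sqrt t\,G^0$. Convexity of Fisher information gives $J_+\le J_+^0$.

Together these yield $2f'\le2\lambda(1+\lambda)(J_+-J^0_+)\le0$.

**General case.** We use induction on the number of nonzero eigenvalues of $KP$. If there are none, the right side is zero. Otherwise choose coordinates as in (5), and split $D=(D_1,D_2)$ and $N=(N_1,N_2)$ accordingly.

The first coordinates of the two mixtures are $D_1+sN_1$ and $sD_1+N_1$. Together they determine $(D_1,N_1)$. By the chain rule,
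$$I(D+KN;PD+N)\ge I(D_1+sN_1;\,sD_1+N_1)+I(D_2+K_2N_2;\,P_2D_2+N_2\,|\,D_1,N_1),$$
$$I(D,N;Q)=I(D_1,N_1;Q)+I(D_2,N_2;Q\,|\,D_1,N_1).$$
The pair $(D_1,N_1)$ satisfies the hypotheses of the lemma. For almost every value of $(D_1,N_1)$, so does the conditional law of $(D_2,N_2,Q)$. The scalar case and the induction hypothesis complete the proof. ∎

### C. Proof of Theorem 1: converse

Fix a scheme with key rate at most $R$, and consider sequences of length $n=T$.

*Step 1: smoothing.* Let $E\sim\mathcal N(0,n^{-2}I)$ be independent of everything else. Set
$$Z'=Z+\Gamma_n^{-1}E,\qquad(\tilde X',\tilde Y')=\Gamma_nZ'=(\tilde X,\tilde Y)+E.$$
By data processing and (3), $I(\tilde X';\tilde Y')\le I(X^T;Y^T)$.

We have $Z'=(M,N)+\Xi$, where $\Xi=(W,0)+\Gamma_n^{-1}E$ is a nondegenerate Gaussian pair. Its first block has covariance at least $wI$. Its cross-covariance comes only from $\Gamma_n^{-1}E$, whose covariance has norm $O(n^{-2})$. By Cauchy–Schwarz, all canonical correlations of $\Xi$ are $O(1/n)$.

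Decompose $\Xi$ as in (4), and put $Q'=(Q,\Xi_1)$. The two blocks of $Z'$ are conditionally independent given $Q'$, and
$$I(Z';Q')\le H(Q)+I(\Xi;\Xi_1)=H(Q)+O(1).$$

*Step 2: periodization.* Let $(\tilde X^\circ,\tilde Y^\circ)=\Gamma_n^\circ Z'$. Its joint entropy differs from that of $(\tilde X',\tilde Y')$ by $\log|\det\Gamma_n^\circ|=o(1)$.

The vectors $\tilde X^\circ$ and $\tilde X'$ agree outside a bounded number of coordinates. In $\tilde X^\circ$, those coordinates have entropy at most $O(\log n)$, because $\mathbb E\|Z'\|^2=O(n)$. In $\tilde X'$, their entropy given the other coordinates is at least $-O(\log n)$, because they contain independent noise of variance $n^{-2}$. Thus $h(\tilde X^\circ)\le h(\tilde X')+O(\log n)$, and likewise for $\tilde Y$. It follows that
$$I(\tilde X^\circ;\tilde Y^\circ)\le I(X^T;Y^T)+O(\log n).$$

*Step 3: diagonalization.* Take the discrete Fourier transform. Retain the frequencies $\omega_k=2\pi k/n\in(0,\pi)$ at which $c$ and $I-zA$ are invertible. This discards a bounded number of the frequencies in $(0,\pi)$.

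Let $(\hat D_k,\hat N_k)$ be the transform of $Z'$. Up to invertible matrices, the transforms of $\tilde X^\circ$ and $\tilde Y^\circ$ are $\hat D_k+K\hat N_k$ and $P\hat D_k+\hat N_k$, with $K$ and $P$ evaluated at $e^{j\omega_k}$. Apply Lemma 1 to the direct sum over the retained frequencies, conditioning on $Q'$. Its entropy hypothesis holds because $\Xi_0$ is nondegenerate. We obtain
$$I(X^T;Y^T)+\lambda H(Q)\ge2\sum_k\sum_i\psi_\theta(d_i(\omega_k))-O(\log n).$$
The function $\sum_i\psi_\theta(d_i(\omega))$ is continuous and even, and its mean is $L_\theta+\lambda R_\theta$. Hence the privacy loss is at least $L_\theta+\lambda(R_\theta-R)$. Choosing $\theta$ with $R_\theta=R$ gives the lower bound in (a).

### D. Proof of Theorem 1: achievability

Fix $\theta\ge0$, $R>R_\theta$ and $0<\epsilon<(R-R_\theta)/4$. Let $n=T+1$.

*Step 1: one frequency.* Suppose that $c$ and $I-zA$ are invertible at $z=e^{j\omega}$. We claim that some $\Sigma\succ0$ satisfies
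$$\mathsf I(\Sigma)=\sum_i\log\cosh\min(d_i,\theta),\qquad \mathsf C(\Gamma^{-1}\Sigma\Gamma^{-*})<\sum_i(d_i-\theta)^++\epsilon.\tag{8}$$
Write $\Gamma=\operatorname{diag}(c,I-zA)(I+\Theta)$, where $\Theta=\left(\begin{smallmatrix}0&K\\P&0\end{smallmatrix}\right)$. By congruence invariance, we may drop the first factor and apply any block-diagonal similarity to $\Theta$.

Apply (5) repeatedly until the remaining part of $\Theta$ is nilpotent. The kernels of the powers of this part split along $\mathbb C^m\oplus\mathbb C^p$, so a block-diagonal similarity makes it strictly triangular. Rescaling the basis vectors then brings $\Theta$ arbitrarily close to a direct sum of blocks $\left(\begin{smallmatrix}0&s_i\\ s_i&0\end{smallmatrix}\right)$ and a zero block.

On the zero block take $\Sigma=I$. On the $i$th block take unit variances and correlation $\tanh\theta_i$, where $\theta_i=\min(d_i,\theta)$. On the vectors $(1,1)$ and $(1,-1)$, the eigenvalues of this block have ratio $e^{2\theta_i}$. By (6), congruence by $\left(\begin{smallmatrix}1&s_i\\ s_i&1\end{smallmatrix}\right)^{-1}$ changes the ratio to $e^{2(\theta_i-d_i)}$. The canonical correlation therefore becomes $\tanh(d_i-\theta_i)$. Continuity of $\mathsf C$ proves (8).

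*Step 2: all frequencies.* By continuity, each such $\Sigma$ meets both targets in (8) to within $\epsilon$ on a neighborhood of its frequency. On short intervals around $0$, $\pi$ and the finitely many excluded frequencies, use $\Sigma=I$. There $\mathsf I=0$ and $\mathsf C(\Gamma^{-1}\Gamma^{-*})$ is bounded.

Compactness now gives a step function $\Sigma(\omega)=\overline{\Sigma(-\omega)}\succ0$ with
$$\langle\mathsf I(\Sigma)\rangle\le L_\theta+\epsilon,\qquad\langle\mathsf C(\Gamma^{-1}\Sigma\Gamma^{-*})\rangle\le R_\theta+2\epsilon .$$
If $\theta=0$, then $\mathsf I(\Sigma(\omega))=0$ at every frequency.

*Step 3: finite horizon.* Let $\Sigma_n$ be the real block-circulant covariance with symbol $\Sigma(\omega)$, so that $\mathsf I(\Sigma_n)=\sum_k\mathsf I(\Sigma(\omega_k))$. Our target law for $Z$ is
$$q=\mathcal N(0,\Lambda_n),\qquad\Lambda_n=\Gamma_n^{-1}\Sigma_n\Gamma_n^{-\top}.$$
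Under $q$, the pair $(\tilde X,\tilde Y)$ has covariance exactly $\Sigma_n$. Define $\Lambda_n^\circ$ in the same way from $\Gamma_n^\circ$.

The eigenvalues of $\Lambda_n$ and $\Lambda_n^\circ$ lie in a fixed compact subset of $(0,\infty)$, so their canonical correlations stay away from $1$. The two matrices differ by bounded rank, as do their block-diagonal parts. The numbers $1+\rho_i$ are the largest generalized eigenvalues of a matrix relative to its block-diagonal part. By the min–max principle, the two lists of canonical correlations therefore interlace with a bounded shift. Hence, for large $n$,
$$\mathsf C(\Lambda_n)\le\mathsf C(\Lambda_n^\circ)+O(1)\le n(R-\epsilon).$$

Decompose $Z\sim q$ as $\Xi_0+\Xi_1$. By (4), multiplying $\Sigma(\omega)$ by a large constant, independent of $n$, makes the covariance of the first block of $\Xi_0$ at least $wI$. This changes neither $\mathsf I$ nor $\mathsf C$.

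*Step 4: a discrete key.* We use soft covering [8], with the standard divergence estimate found, for example, in [13]. Draw a public codebook of $\ell=\lfloor e^{nR}\rfloor$ independent copies of $\Xi_1$. Let $Q$ be a uniform index into it.

Each device adds private Gaussian noise to its block of the selected codeword. The sensor's noise is distributed as the second block of $\Xi_0$. The actuator's noise is chosen so that its sum with $W$ is distributed as the first block. Let $q_{\mathcal C}$ be the resulting law of $Z$. Its average over codebooks is $q$.

Let $\imath$ be the information density of $(Z,\Xi_1)$ under the target law. Average over the unselected codewords by Jensen's inequality. For $0<\tau<1$, this gives
$$\mathbb E\,\mathrm{KL}(q_{\mathcal C}\|q)\le\mathbb E\log(1+e^{\imath}/\ell)\le\tau^{-1}\ell^{-\tau}\,\mathbb Ee^{\tau\imath}.$$
In canonical coordinates, $\imath-\mathsf C(\Lambda_n)$ is a sum of at most $nm$ independent terms $\varrho_i(u_i^2-v_i^2)/2$, where $|\varrho_i|\le1$ and $u_i,v_i$ are independent standard normals. The last bound is therefore at most
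$$\delta_n=2\tau^{-1}e^{-\tau n\epsilon}(1-\tau^2)^{-nm/2},$$
which decays exponentially for small fixed $\tau$.

For any codebook, $I(\tilde X;\tilde Y)$ is at most the divergence of the joint law from the product of the two target marginals. The codebook average of this divergence is
$$\mathbb E\,\mathrm{KL}(q_{\mathcal C}\|q)+\mathsf I(\Sigma_n).$$
The average mask energy is $O(n)$. By Markov's inequality, some codebook has both mask energy $O(n/\epsilon)$ and
$$I(\tilde X;\tilde Y)\le(1+\epsilon)\big(\mathsf I(\Sigma_n)+\delta_n\big).$$

With (3), the case $\theta=0$ proves (b). Letting $\epsilon\to0$ shows that $\mathcal L(R)\le L_\theta$ whenever $R_\theta<R$. Letting $\theta$ decrease to the solution of $R_\theta=R$ completes (a). ∎

### E. Proof of Proposition 1

The function $g$ is the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. It has the classical representation [14]
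$$g(\sigma)=\frac2\pi\int_0^{\pi/2}\log\big|4(\sigma-\sin^2\phi)\big|\,d\phi.\tag{9}$$
We have
$$S-\sin^2\phi\,I=\cos^2\phi\,(I+\tan^2\phi\,KP)(I-KP)^{-1},$$
and the mean of $\log(4\cos^2\phi)$ is zero. Thus $\sum_id_i$ is the mean over $\phi$ of
$$\log\left|\frac{\det(I+\tan^2\phi\,KP)}{\det(I-KP)}\right|.$$
By (1), this ratio is $\det\Gamma$ for the controller $-\tan^2\phi\,K$, divided by $\det\Gamma$ for $K$. Fubini's theorem and Jensen's formula give the identity.

For the inequality, note that $g(\sigma)\ge\log|\sigma|$. By (1) and Jensen's formula,
$$R^*(K)\ge\langle\log|\det S|\rangle=\mathcal H(A)+\langle\log|\det c|\rangle\ge\mathcal H(A).\qquad∎$$

### F. An extremal problem in the disk

**Lemma 2.** *Let $0<r<1$ and $\kappa=\kappa(1/r)$. Consider analytic functions $S$ on the open unit disk that are real on the real axis and satisfy $S(0)=1$ and $S(r)=0$.*

*(a) If $S$ is analytic near the closed disk, then $\langle g(S)\rangle\ge\kappa$.*

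*(b) There is such a function $S_r$ with $g(S_r(z))\le\kappa\operatorname{Re}\frac{1+z}{1-z}$ for all $|z|<1$.*

*Proof.* Use the variable $s=(1+z)/(1-z)$. The disk becomes the right half-plane, and $[0,r]$ becomes $[1,\beta]$ with $\beta=(1+r)/(1-r)$. For real $y>0$, the Green function of the half-plane is $G(s,y)=\log|(s+y)/(s-y)|$. On $[1,\beta]$ define
$$d\nu(s)=\frac2\pi\,\frac{ds}{\sqrt{(s^2-1)(\beta^2-s^2)}}.$$
We claim that
$$\int s\,d\nu(s)=1,\qquad\int G(s,y)\,d\nu(s)=\kappa\quad(1\le y\le\beta).\tag{10}$$
Substituting for $s^2$ gives the first identity. For $\operatorname{Im}y>0$, the same substitution gives
$$\frac{d}{dy}\int\log\frac{s+y}{s-y}\,d\nu(s)=\frac{2}{\sqrt{(1-y^2)(\beta^2-y^2)}}.$$
The integral being differentiated vanishes at $y=0$. The right side is real on $(0,1)$ and purely imaginary on $(1,\beta)$. The potential in (10) is continuous, so on $[1,\beta]$ it equals $2\beta^{-1}\mathcal K(\beta^{-1})=\kappa$.

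*(a)* Let $u\ge0$ be the harmonic extension of the boundary values of $g(S)$. Its value at $s=1$ is $\langle g(S)\rangle$.

Since $S$ is real on $[1,\beta]$, for each $\phi\in(0,\pi/2)$ there is a smallest $y_\phi\in(1,\beta)$ at which $S=\sin^2\phi$. Apply the Poisson–Jensen formula to $4(S-\sin^2\phi)$, and discard all zeros except $y_\phi$. Averaging over $\phi$ by (9) gives
$$0\le g(S(s))\le u(s)-\frac2\pi\int_0^{\pi/2}G(s,y_\phi)\,d\phi .$$
Harnack's inequality gives $u(s)\le s\,u(1)$ for real $s\ge1$. Integrating against $\nu$ and using (10) yields $u(1)\ge\kappa$.

*(b)* In the disk slit along $[0,r]$, solve the Dirichlet problem with data $0$ on the circle and $\operatorname{Re}s$ on the slit. This domain is regular, so the solution $\varphi$ is continuous on the closed disk. The maximum principle gives $0\le\varphi\le\operatorname{Re}s$.

Since $\varphi=\operatorname{Re}s$ on the slit, $\varphi$ is superharmonic in the disk. By the Riesz decomposition [14],
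$$\varphi(s)=\int G(s,y)\,d\mu(y)$$
for a positive measure $\mu$ on $[1,\beta]$. This measure has no atoms, because $\varphi$ is bounded. Integrating $\varphi$ against $\nu$ and using (10) shows that $\kappa\mu$ has total mass one. Consequently
$$f(s)=\exp\Big(\kappa s+\kappa\int\log\frac{s-y}{s+y}\,d\mu(y)\Big)$$
is single-valued and analytic in the half-plane outside $[1,\beta]$. It satisfies $f(\bar s)=\overline{f(s)}$ and $\log|f|=\kappa(\operatorname{Re}s-\varphi)\ge0$.

As $s$ approaches $y\in[1,\beta]$ from above or below, $f$ tends to $e^{\pm j\vartheta(y)}$, where $\vartheta(y)=\pi\kappa\,\mu((y,\beta])$. Therefore
$$S_r=\tfrac14(2-f-1/f)$$
extends continuously across the slit, with value $\sin^2(\vartheta(y)/2)$. By Morera's theorem it is analytic there. It equals $1$ at $s=1$ and $0$ at $s=\beta$.

Finally, $|S_r|+|1-S_r|=\cosh\log|f|$. Hence $g(S_r)=\log|f|\le\kappa\operatorname{Re}s$. ∎

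### G. Proofs of Theorems 2 and 3

*Scalar lower bound.* For a scalar plant, $S=(1-az)c/\det\Gamma$ is real and analytic near the closed disk, with $S(0)=1$ and $S(1/a)=0$. Replace $z$ by $-z$ if $a<0$. Lemma 2(a) gives $R^*(K)\ge\kappa(|a|)$.

*Single-input upper bound.* Let $\alpha(z)=\det(I-zA)$, and let $z_1,\dots,z_h$ be its zeros in the closed disk, counted with multiplicity. If there are none, $K=0$ gives $R^*=0$. Otherwise fix $0<\delta<1$. Let $\mathsf b$ be the real Blaschke product with zeros $\delta z_i$, normalized so that
$$\mathsf b(0)=r:=\delta^he^{-\mathcal H(A)}.$$
The function $\Phi=(r-\mathsf b)/(1-r\mathsf b)$ maps the disk into itself and fixes $0$. Moreover, $\Phi-r$ has the same zeros as $\mathsf b$.

Set $F(z)=S_r(\Phi(\delta z))$. Then $F/\alpha$ is real, is analytic near the closed disk, and equals $1$ at the origin. Lemma 2(b) and the mean value property give
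$$\langle g(F)\rangle\le\kappa(1/r)\Big\langle\operatorname{Re}\frac{1+\Phi(\delta z)}{1-\Phi(\delta z)}\Big\rangle=\kappa(1/r).$$

Let $c$ be a Taylor polynomial of $F/\alpha$. By controllability, there is a real row vector $C$ with $CP=z/\alpha$. Put $b=z^{-1}(\alpha c-1)C$. Then $S=\alpha c$, and (1) gives $\det\Gamma=1$, so the controller is stabilizing.

As the degree of $c$ grows, $S\to F$ uniformly on the circle. Letting $\delta\to1$ afterwards gives $R_{\min}\le\kappa(e^{\mathcal H(A)})$. Together with the scalar lower bound, this proves Theorem 2.

*Bounds on $\kappa$.* Theorem 2 and (2) with $k=-a$ give $\kappa(a)\le\log4a$. Next, with $x=(a-1)/(a+1)$,
$$\log a=2\sum_{i\ge0}\frac{x^{2i+1}}{2i+1},\qquad\kappa(a)=\pi\sum_{i\ge0}\binom{2i}{i}^2\frac{x^{2i+1}}{16^{i}} .$$
The sequence $(2i+1)\binom{2i}{i}^2 16^{-i}$ starts at $1$ and decreases. Hence $\kappa(a)\le\frac\pi2\log a$, and the ratio $\kappa(a)/\log a$ tends to $\pi/2$ as $a\searrow1$. Since $\log a\le\kappa(a)\le\log4a$, the ratio tends to $1$ as $a\to\infty$. Scalar plants thus show that both constants in Theorem 3 are sharp.

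*Several inputs.* We use Wonham's decomposition [15]. Choose a basis adapted to the subspaces reachable from the first $1,2,\dots,m$ inputs. Then $A$ is block upper triangular, and the $i$th column of $B$ vanishes below the $i$th block. Each nonempty diagonal block $A_i$ is controllable from the $i$th input.

Let the $i$th input feed back only the $i$th block of $Y$, through the single-input controller constructed above. For an empty block, use no feedback. Then $KP$ is triangular, so the controller is stabilizing by (1), and the thresholds of the individual loops add. Hence
$$R_{\min}\le\sum_i\kappa\big(e^{\mathcal H(A_i)}\big)\le\frac\pi2\,\mathcal H(A).$$
The lower bound $R_{\min}\ge\mathcal H(A)$ follows from Proposition 1. ∎

## V. Future Work

The exact value of $R_{\min}$ for general multi-dimensional plants remains open. The constant in Theorem 2 is proved for time-invariant linear controllers, and time-varying or nonlinear controllers may need less key. It would also be useful to find the trade-off under a prescribed control cost, and to replace the random codebook by an explicit construction.
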